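# The optimal error for discovering frequent itemsets in sensitive data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A list of frequent itemsets is a useful summary of transaction data, but it can expose the people who contributed the transactions. Bhaskar, Laxman, Smith and Thakurta showed that the $K$ most frequent itemsets of a fixed length $\ell$, over $m$ items and $n$ transactions, can be found with $\epsilon$-differential privacy and error $O(K\ln m/(\epsilon n))$. They asked whether the dependence on $m$ can be removed.

We determine the optimal error up to a constant factor for every fixed $\ell\ge2$. Suppose that transactions have at most $t$ items, that $t<K\le\frac12\binom t\ell$, and that $n\ge K\ell\ln m/\epsilon$. For $\epsilon\le 1$ and $t$ above a constant, the optimal error is
$$\Theta\left(\frac{t\ln m+\sqrt{Kt}\,\ln(t^\ell/K)}{\epsilon n}\right).$$
Thus the number of items enters only through an additive term that does not grow with $K$, and this term is unavoidable. The choice $t=m$ covers unrestricted transactions. Our algorithm satisfies pure differential privacy and runs in expected polynomial time. For $K\le t$ we show that the earlier bound is optimal.

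## 1. INTRODUCTION

In frequent itemset mining (FIM), the data consist of $n$ *transactions*, each a subset of a universe $M$ of $m$ *items*. An *itemset* is a set of $\ell$ items, and its *frequency* is the fraction of transactions that contain it. The top-$K$ problem asks for the $K$ itemsets of largest frequency. Typically $\ell$ is a small constant, and transactions are much shorter than $m$: a shop stocks many more products than any one customer buys.

When transactions describe people, the output should satisfy differential privacy [7], and it can then be only approximately correct. Bhaskar et al. [2] measure the error by a number $\gamma$. If $f_K$ is the $K$-th largest frequency, the output must include every itemset of frequency above $f_K+\gamma$ and none of frequency below $f_K-\gamma$. Their main utility theorem achieves
$$\gamma=\frac{4K}{\epsilon n}\left(\ln\frac{2K}{\rho}+\ln\binom m\ell\right)$$
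with probability $1-\rho$. This bound treats itemsets as unrelated candidates. Their frequencies are in fact strongly related, since the $t$ items of a transaction determine all $\binom t\ell$ itemsets that it contains. We ask how much accuracy this structure can buy.

### 1.1 Contributions

We give an algorithm and a matching lower bound for transactions of length at most $t$. For $t<K\le\frac12\binom t\ell$, the bounds compare as follows, up to factors depending only on $\ell$ and $\rho$.

| Method | $\epsilon n\gamma$ |
|---|---|
| Repeated exponential mechanism [2] | $K\ln m$ |
| The same, with the input smoothing of Zou [19] | $\sqrt{Kt\ln(em/t)}\,\ln m$ |
| **This paper, upper and lower bound** | $t\ln m+\sqrt{Kt}\,\ln(t^\ell/K)$ |

We have not seen the second row in print. It follows directly from Zou's technique (Lemmas 1 and 2 below), so we regard it as the bound to beat.

**Evaluating Utility.** In both earlier rows, the dependence on $K$ is multiplied by a function of $m$. Our bound separates the two, and it improves on the second row by a factor as large as $\ln^{3/2}m$. The lower bound shows that no further asymptotic improvement is possible. In our range of $K$, this settles the question of [2] about the universe size: its cost is $\Theta(\min(K,t)\ln m/(\epsilon n))$. For unrestricted transactions and every $K\le\frac12\binom m\ell$, the optimal error is
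$$\Theta\left(\frac{\sqrt{K\min(K,m)}\,\ln(m^\ell/K)}{\epsilon n}\right).$$
The lower bounds assume $n\ge K\ell\ln m/\epsilon$. Up to a constant, this is the range in which the guarantee of [2] is nontrivial.

**Evaluating Efficiency.** For fixed $\ell$, the expected running time is polynomial in $n$ and $m$. The algorithm never enumerates the possible transactions.

**Techniques.** The algorithm repeatedly discards half of the items, after collecting a short list of frequent itemsets through each item. When many items remain, a transaction meets only a small fraction of the lists. When few remain, there are few possible transactions, which makes input smoothing cheap. The privacy cost therefore decays geometrically on both sides of the round in which about $t$ items remain. Within a round, we avoid a union bound by correcting errors in stages, an idea of Steinke and Ullman [16] and of Ghazi, Kumar and Manurangsi [9].

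The lower bound is a packing argument in the style of Hardt and Talwar [11]. Its main ingredient is a distribution on transactions that shifts the frequencies of $\Theta(K)$ random itemsets by about $\sqrt{t/K}$ and disturbs few others.

Section 2 collects the privacy tools. Section 3 gives the algorithm and Section 4 the lower bounds. Sections 5 and 6 discuss related work and what remains open.

## 2. DIFFERENTIAL PRIVACY

Throughout, $2\le\ell\le t\le m$, and a transaction is any subset of $M$ of size at most $t$. There are $U=\binom m\ell$ itemsets. The *count* $c(I)$ is the number of transactions containing $I$, and $c_K=nf_K$ is the $K$-th largest count. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\ell$.

**DEFINITION 1 ([7]).** *An algorithm $\mathcal A$ is $\epsilon$-differentially private if $\Pr[\mathcal A(T)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(T')\in\mathcal O]$ for every event $\mathcal O$, whenever $T'$ is obtained from $T$ by replacing one transaction.*

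We use two basic operations. A *draw at rate $\beta$* from a finite pool of scored entries selects an entry with probability proportional to $e^{\beta\cdot\mathrm{score}}$. Successive draws from a pool are without replacement, and they stop if the pool is exhausted. A *measurement of $I$ at rate $\beta$* returns its count plus Gaussian noise of variance $\beta^{-2}$. By the exponential Markov inequality,
$$\Pr[\text{a measurement errs by more than }a]\le 2e^{1/2}e^{-\beta a}\le4e^{-\beta a}.\tag{1}$$

We rely on three standard facts [7, 13].

- A draw at rate $\beta$ whose scores are counts is $2\beta$-differentially private.
- Adding independent Laplace noise $\mathrm{Lap}(\Delta/\epsilon)$ to each coordinate of a vector of $\ell_1$-sensitivity $\Delta$ is $\epsilon$-differentially private.
- Privacy parameters add under adaptive composition.

**Input smoothing.** Zou [19] showed that sparse Laplace noise on the input histogram turns a second-order stability bound into pure privacy. The principle is Zou's. For completeness we prove it in the form we need.

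Let $\mathcal X$ be a finite set of possible transactions, and let $\mathbf e_u$ be the unit vector of $u\in\mathcal X$. A data set has a histogram in $\mathbb R^{\mathcal X}$. For an arbitrary $x\in\mathbb R^{\mathcal X}$, define $c_x(I)=\sum_{u\supseteq I}x_u$.

**DEFINITION 2 (CURVATURE).** *An algorithm with inputs $x\in\mathbb R^{\mathcal X}$ has curvature at most $\kappa$ if its output has a positive density $p_x(o)$ with respect to a fixed measure, and $y\mapsto\ln p_{x+y\mathbf e_u}(o)+\kappa y^2/2$ is convex for all $x,u,o$.*

Consider an algorithm that accesses $x$ only through a bounded number of measurements and draws, with scores of the form $\pm c_x(I)+\text{constant}$. Each operation may be chosen according to earlier outcomes. The *transcript* is the list of all outcomes. An operation *involves* $u$ if the measured itemset, or some itemset in the pool, is contained in $u$.

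**LEMMA 1.** *Suppose that, on every transcript and for every $u$, the squared rates of the operations involving $u$ sum to at most $\kappa$. Then the algorithm that outputs the transcript has curvature at most $\kappa$.*

PROOF. The set of possible transcripts does not depend on $x$. The log-density of a fixed transcript is a sum with one term for each operation. A term depends on $x_u$ only if its operation involves $u$. For a measurement at rate $\beta$, the second derivative in $x_u$ is then $-\beta^2$. For a draw, it is $-\beta^2$ times the variance of a random variable with values in $[-1,1]$, so it is at least $-\beta^2$. □

**LEMMA 2 (INPUT SMOOTHING, after [19]).** *Let $\mathcal B$ have curvature at most $\kappa>0$, and let $0<p\le1/3$. Let $Z\in\mathbb R^{\mathcal X}$ have independent coordinates, each drawn from $\mathrm{Lap}(1/\sqrt\kappa)$ with probability $p$ and equal to zero otherwise. Running $\mathcal B$ on the histogram plus $Z$ is $2\Lambda\sqrt\kappa$-differentially private, where $\Lambda=1+\sqrt{2\ln(1/p)}$.*

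PROOF. Fix $x\in\mathbb R^{\mathcal X}$, a transaction $u$, and an event $\mathcal O$ of positive measure. Let $Z'$ be $Z$ with coordinate $u$ set to zero. Define
$$F(y)=\Pr[\mathcal B(x+y\mathbf e_u+Z')\in\mathcal O],\qquad G(y)=\mathbb E\,F\big(y+\mathrm{Lap}(1/\sqrt\kappa)\big).$$
Then $H(y)=(1-p)F(y)+pG(y)$ is the probability of $\mathcal O$ on input $x+y\mathbf e_u+Z$.

The form of the Laplace density gives $|G'|\le\sqrt\kappa\,G$. Integrals of log-convex functions are log-convex by Hölder's inequality, so $F(y)e^{\kappa y^2/2}$ is log-convex. Hence $F$ is locally Lipschitz, and at each point $y$ of differentiability,
$$F(y+\zeta)\ge F(y)\exp\big(\zeta F'(y)/F(y)-\kappa\zeta^2/2\big)\quad\text{for all }\zeta.\tag{2}$$

We claim that $|H'|\le\Lambda\sqrt\kappa\,H$ at such points. Write $|F'|/F=\sqrt\kappa(1+\omega)$ and $\omega_0=\Lambda-1\ge1$. The claim is immediate if $\omega\le\omega_0$. Otherwise, integrate (2) against the Laplace density over the half-line where $\zeta F'(y)\ge0$. This gives
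$$G\ge\frac F2\int_0^\infty e^{\omega\zeta-\zeta^2/2}\,d\zeta\ge\frac F2e^{\omega^2/2}.$$
Since $p=e^{-\omega_0^2/2}$, we get $pG\ge\frac F2e^{\omega-\omega_0}\ge F(\omega-\omega_0)$. Therefore
$$|H'|/\sqrt\kappa\le(1-p)F(1+\omega)+pG\le(1-p)F\Lambda+2pG\le\Lambda H.$$

So a unit change in one coordinate of the input changes the log-probability of $\mathcal O$ by at most $\Lambda\sqrt\kappa$. Replacing a transaction makes at most two such changes. □

## 3. PRIVATE FIM ALGORITHM

We use the utility criterion of Bhaskar et al.

**DEFINITION 3 ([2]).** *A set $S$ of $K$ itemsets is $\gamma$-valid if it contains no itemset of frequency below $f_K-\gamma$ (soundness) and contains every itemset of frequency above $f_K+\gamma$ (completeness). An algorithm is $(\rho,\gamma,\eta)$-useful if, on every data set, with probability at least $1-\rho$ it outputs a $\gamma$-valid set and estimates the frequency of each member to within $\eta$.*

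### 3.1 Halving-based Algorithm

The algorithm keeps a shrinking set $V$ of items and a growing collection of *candidates*, which are itemsets with estimated counts $\tilde c$. An itemset may be forgotten once there are $K$ candidates that are nearly as frequent.

To see how items can be discarded, ignore privacy for a moment. List the top $D$ itemsets through each item of $V$, where $D$ is a suitable multiple of $K/|V|$. Rank the items by the last count on their lists, and keep the better half. An unlisted itemset through a discarded item is no more frequent than anything on the lists of the retained items. Those lists hold at least $K$ distinct itemsets, so it can be forgotten. Algorithm 2 is a private version of this step.

---

**Algorithm 1: Halving-based FIM**

**Input:** Data set $T$ and parameters $\ell,t,K,\epsilon,\rho$.

1. **Preprocessing.** If $m\le\ell K$, set $V=M$. Otherwise, for each $v\in M$:
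   - draw one itemset $I_v$ from those containing $v$, with scores $c(I)$, at rate $\epsilon/(12t)$;
   - set $b_v=c(I_v)+\mathrm{Lap}(12t/\epsilon)$.

   Let $V$ be the $\ell K$ items with the largest $b_v$. For $v\in V$, make $I_v$ a candidate with estimate $b_v$.
2. **Halving.** While $|V|\ge\ell$, put $z=\max(|V|/t,\ t/|V|)$ and run Algorithm 2 with
$$\epsilon'=\epsilon z^{-1/4}/42,\qquad\rho'=\rho z^{-1/4}/42.$$
Keep the candidates it returns, and replace $V$ by $V'$.
3. **Return** the $K$ candidates with the largest estimates, with frequencies $\tilde c/n$. If a candidate has several estimates, use the latest. If there are fewer than $K$ candidates, complete the list in a fixed way.

---

**Algorithm 2: One halving round**

**Input:** $T$, $V$, $\epsilon'$, $\rho'$.

**Parameters:** Let $\mathcal X$ be the family of subsets of $V$ of size at most $t$. Let $\mathcal P_v$ be the family of itemsets $I$ with $v\in I\subseteq V$. Put
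$$w=|V|,\quad s=\min(t,w),\quad D=2\lceil4\ell K/w\rceil,\quad k=sD,$$
$$p=\frac{\rho'}{3|\mathcal X|},\quad\Lambda=1+\sqrt{2\ln(1/p)},\quad\beta=\frac{\epsilon'}{20\Lambda\sqrt k},\quad\kappa=25k\beta^2.$$

1. **Ranking.** Let $g(v)$ be the $D$-th largest count in $\mathcal P_v$, or $0$ if $|\mathcal P_v|<D$. Put $\tau_v=g(v)+\mathrm{Lap}(4s/\epsilon')$. Let $V'$ be the $\lceil w/2\rceil$ items with the largest $\tau_v$, and let $\theta=\min_{v\in V'}\tau_v$.
2. **Smoothing.** Intersect every transaction with $V$. Let $x$ be the resulting histogram plus the noise $Z$ of Lemma 2. Steps 3 and 4 use the counts $c_x$.
3. **Sampling.** For each $v\in V$ separately, make $2D$ draws from $\mathcal P_v$ with scores $c_x(I)$, at rate $\beta$. Measure each distinct itemset drawn at rate $\beta$, and store the result as $\tilde c(I)$. For every other itemset with $I\subseteq V$ and $I\not\subseteq V'$, set $\tilde c(I)=\theta$.
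4. **Repair.** For $r=0,1,\dots$, as long as $k_r=\lfloor k/2^r\rfloor\ge1$:
   - Form a pool with an entry of score $c_x(I)-\tilde c(I)$ for each $I$ on which this round has defined $\tilde c$. Add a second entry, of score $\tilde c(I)-c_x(I)$, for each $I$ measured so far in this round.
   - Make $2k_r$ draws at rate $\beta_r=2^{r/4}\beta$.
   - Then measure each distinct itemset drawn at rate $\beta_r$, and overwrite $\tilde c(I)$ with the result.
5. **Return** $V'$, and return the measured itemsets as candidates with estimates $\tilde c$.

---

Every round has $w\le\ell K$, and so
$$8\ell K\le wD\le10\ell K.\tag{3}$$
Each round multiplies $w$ by at most $2/3$. Summing separately over rounds with $w\ge t$ and rounds with $w<t$ gives $\sum z^{-1/4}\le2/(1-(2/3)^{1/4})<21$. Hence
$$\sum\epsilon'\le\epsilon/2,\qquad\sum\rho'\le\rho/2.\tag{4}$$

#### 3.1.1 Implementation details and runtime analysis

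As in [2], we assume exact real arithmetic and exact sampling from standard distributions. The set $\mathcal X$ may be exponentially large, but $Z$ is sparse. To generate its support, sample a Poisson number of uniform members of $\mathcal X$, with mean $-|\mathcal X|\ln(1-p)\le1$, and discard repetitions. Each member then appears independently with probability $p$.

All counts can be computed once in time $O(U+nt^\ell)$. There are $O(\log m)$ rounds, and each makes $O(K)$ draws from pools of size at most $2U$. The expected running time is thus $O(nt^\ell+KU\log m)$.

#### 3.1.2 Privacy Analysis

**THEOREM 1.** *Algorithm 1 is $\epsilon$-differentially private.*

PROOF. Suppose that a transaction $u$ is replaced by $u'$. In Preprocessing, the pairs $(I_v,b_v)$ are independent, and each is $\epsilon/(4t)$-differentially private. The distribution of a pair changes only if $v\in u\cup u'$. There are at most $2t$ such items, so this step costs $\epsilon/2$.

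Now consider one round, with $V$ fixed by the earlier outputs. Each $g(v)$ changes by at most $1$, and only for the at most $2s$ items of $(u\cup u')\cap V$. So Ranking costs $\epsilon'/2$.

Fix the outcome of Ranking, a transcript of Steps 3 and 4, and any $u\in\mathcal X$. A draw from $\mathcal P_v$ involves $u$ only if $v\in u$. An itemset $I\subseteq u$ measured in Step 3 was drawn from $\mathcal P_v$ for some $v\in I\subseteq u$. Hence Step 3 has at most $2k$ draws and $2k$ measurements involving $u$. Counting every operation of Step 4 as well, the squared rates sum to at most
$$4k\beta^2+\sum_r4k_r\beta_r^2\le4k\beta^2\Big(1+\sum_{r\ge0}2^{-r/2}\Big)\le\kappa.$$
By Lemmas 1 and 2, Steps 2–4 cost $2\Lambda\sqrt\kappa=\epsilon'/2$. Composition and (4) finish the proof. □

#### 3.1.3 Utility Analysis

Lemma 3 bounds the expected number of mistakes in a sequence of draws. Lemmas 4 and 5 treat Preprocessing and one halving round. Theorem 2 combines them.

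**LEMMA 3.** *Make $2D$ draws at rate $\beta$ from a pool of at most $Q$ entries. Let $g\in\mathbb R$ and $a>0$.*

*(a) If at most $D$ entries have score above $g$, the expected number of undrawn entries of score above $g+a$ is at most $Qe^{-\beta a}$.*

*(b) If $D$ is even and at least $D$ entries have score at least $g$, then among the first $D/2$ draws the expected number with score below $g-a$ is at most $Qe^{-\beta a}$.*

PROOF. (a) Call an entry *low* if its score is at most $g$. Fix an entry $j$ of score above $g+a$. While $j$ is available, condition on the past and on the next draw being either $j$ or low. That draw is low with probability at most $(1+e^{\beta a}/Q)^{-1}$. If $j$ is never drawn, at least $D$ low entries are drawn while it is available. This has probability at most
$$(1+e^{\beta a}/Q)^{-D}\le Qe^{-\beta a}/D.$$
There are at most $D$ choices of $j$.

(b) At each of the first $D/2$ draws, at least $D/2$ entries of score at least $g$ remain. The draw therefore has score below $g-a$ with probability at most $Qe^{-\beta a}/(D/2)$. □

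Say that a step of the algorithm *$\alpha$-settles* a family $\mathcal F$ of itemsets if both of the following hold.

- The estimate of every candidate it returns is within $\alpha$ of the true count.
- For each $I\in\mathcal F$, either $I$ is one of its candidates, or at least $K$ of its candidates have count at least $c(I)-\alpha$.

**LEMMA 4.** *With probability at least $1-\rho/2$, Preprocessing $3a$-settles the itemsets not contained in $V$, where $a=(12t/\epsilon)\ln(4mU/\rho)$.*

PROOF. There is nothing to prove if $m\le\ell K$. Otherwise, a union bound shows that, except with probability $m(U+1)e^{-\epsilon a/(12t)}\le\rho/2$, every item $v$ satisfies
$$c(I_v)\ge\max_{I\ni v}c(I)-a\quad\text{and}\quad|b_v-c(I_v)|\le a.$$
Let $I$ contain an item $v'\notin V$. For every $v\in V$,
$$c(I_v)\ge b_v-a\ge b_{v'}-a\ge c(I)-3a.$$
An itemset equals $I_v$ for at most $\ell$ items $v$. So the $\ell K$ items of $V$ supply at least $K$ distinct candidates. □

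**LEMMA 5.** *In a round of Algorithm 2, let $Y=\max(1,w^\ell/k)$ and $a=\beta^{-1}\ln(105Y/\rho')$. With probability at least $1-\rho'$, the round $44a$-settles the itemsets contained in $V$ but not in $V'$.*

PROOF. *Ranking and Smoothing.* Put $L=\beta a>\ln 4$. Since $|\mathcal X|\ge2^s$, we have $\Lambda\ge\sqrt s$, and hence $a\epsilon'/(4s)\ge5\sqrt D\,L$. Since $\ell\ge2$, we have $w\le w^\ell/s\le YD$, and hence
$$\ln(3w/\rho')\le L+\ln D\le2\sqrt D\,L.$$
By the Laplace tail bound, $|\tau_v-g(v)|\le a$ for all $v$, except with probability $\rho'/3$. Also $Z=0$, except with probability $\rho'/3$. Condition on outcomes of Steps 1 and 2 with these two properties. Then $c_x=c$ on itemsets contained in $V$, and
$$g(v)\ge\theta-a\ \text{ for }v\in V',\qquad g(v)\le\theta+a\ \text{ for }v\in V\setminus V'.\tag{5}$$

*Sampling.* For an itemset on which $\tilde c$ is defined, let its *violation* be $|c(I)-\tilde c(I)|$ if it has been measured, and $c(I)-\theta$ otherwise. Suppose that $I$ has violation above $2a$ after Step 3. If $I$ was measured, the measurement erred by more than $a$. If not, then by (5) it is an undrawn member of some $\mathcal P_v$ with $c(I)>g(v)+a$.

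We have $\sum_v|\mathcal P_v|=\ell\binom w\ell\le w^\ell$. By (1) and Lemma 3(a), the expected number of violations above $2a$ is at most $5w^\ell e^{-L}$. By Markov's inequality there are at most $k$ of them, except with probability $5Ye^{-L}$.

*Repair.* Put $a_0=2a$, $d_r=(r+1)2^{-r/4}a$ and $a_{r+1}=a_r+d_r$. Suppose that at most $k_r$ itemsets have violation above $a_r$ when stage $r$ begins. The two scores of a measured itemset are negatives of each other, so at most $k_r$ entries of the pool have score above $a_r$. The pool has at most $2\binom w\ell\le w^\ell$ entries.

A violation above $a_{r+1}$ at the end of the stage comes either from an undrawn entry of score above $a_r+d_r$, or from a new measurement that errs by more than $d_r$. By Lemma 3(a) and (1), the expected number of these is at most
$$5w^\ell e^{-\beta_rd_r}=5w^\ell e^{-(r+1)L}\le5w^\ell4^{-r}e^{-L}.$$
Since $k_{r+1}+1\ge k/2^{r+1}$, their number exceeds $k_{r+1}$ with probability at most $10\cdot2^{-r}Ye^{-L}$.

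These probabilities sum to at most $20Ye^{-L}$. In the last stage $k_{r+1}=0$, and $\sum_rd_r<40a$. So if no stage fails, every final violation is at most $42a$. In particular, every candidate's estimate is within $42a$ of its count.

*Enough frequent candidates.* All the families $\mathcal P_v$ have the same size. If it is at most $2D$, every itemset in $V$ is a candidate and we are done. Otherwise consider the first $D/2$ draws from $\mathcal P_v$ for each $v\in V'$. By (3), these are at least $2\ell K$ draws in all. By Lemma 3(b) and (5), the expected number with count below $\theta-2a$ is at most $w^\ell e^{-L}$. Since $k\le10\ell K$, this number exceeds $\ell K$ with probability at most $10Ye^{-L}$.

If it does not, then at least $K$ distinct candidates have count at least $\theta-2a$, because each itemset lies in only $\ell$ of the families $\mathcal P_v$. Every unmeasured $I\subseteq V$ with $I\not\subseteq V'$ has $c(I)\le\theta+42a$. These candidates therefore have count at least $c(I)-44a$.

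The total failure probability is at most $2\rho'/3+35Ye^{-L}=\rho'$. □

**THEOREM 2.** *For all $1\le K\le U$, $\epsilon>0$ and $0<\rho\le1/2$, Algorithm 1 is $(\rho,\gamma,\gamma)$-useful with*
$$\gamma=O\left(\frac{t\ln(m/\rho)+\sqrt{Kt}\,\ln(2+t^\ell/K)\,\ln^{3/2}(2/\rho)}{\epsilon n}\right).$$

PROOF. We first bound the quantity $a$ of Lemma 5 uniformly over the rounds. Put $R=2+t^\ell/K$. The definition of $z$ gives $s^2/w=t/z$, $w/s\le z$ and $w\le zt$. With (3), these imply
$$sk\le10\ell Kt/z,\qquad k\ge K/z,\qquad Y\le z^{\ell+1}R.$$
Since $|\mathcal X|\le(ew/s)^s\le(ez)^s$, we also have $\Lambda=O(\sqrt{s\ln(2z/\rho)})$. Hence
$$a=\frac{20\Lambda\sqrt k}{\epsilon'}\ln\frac{105Y}{\rho'}=O\left(\frac{\sqrt{Kt}\,\ln R}{\epsilon}\cdot z^{-1/4}\ln^{3/2}\frac{2z}{\rho}\right).$$
For $z\ge1$, we have $z^{-1/4}\ln^{3/2}(2z/\rho)=O(\ln^{3/2}(2/\rho))$.

By (4), the conclusions of Lemmas 4 and 5 hold for all steps together with probability at least $1-\rho$. Let $\alpha$ be the largest of their error bounds, and set $\gamma=3\alpha/n$. This has the stated order. The final $V$ contains no itemset, so every itemset belongs to a family that some step $\alpha$-settles. In particular there are at least $K$ candidates, and all their estimates are within $\alpha$.

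Let $J$ be in the output and let $I$ be outside it. If $I$ is a candidate, then $c(J)\ge c(I)-2\alpha$. If not, at least $K$ candidates have estimates at least $c(I)-2\alpha$, and so $J$ does too. In both cases
$$c(J)\ge c(I)-3\alpha.\tag{6}$$

If an output $J$ had $c(J)<c_K-3\alpha$, some $I$ with $c(I)\ge c_K$ would be missing from the output, contradicting (6). This proves soundness. If some $I$ with $c(I)>c_K+3\alpha$ were missing, (6) would give $K$ itemsets with counts above $c_K$, which is impossible. This proves completeness. □

## 4. LOWER BOUNDS

Throughout this section, $t$ is at least a sufficiently large constant $t_0(\ell)$, and
$$0<\epsilon\le1,\qquad1\le K\le\tfrac12\tbinom t\ell,\qquad n\ge K\ell\ln m/\epsilon.\tag{7}$$
We fix an $\epsilon$-differentially private algorithm $\mathcal A$ that outputs a $\gamma$-valid set with probability at least $1/2$ on every data set. It need not be efficient or report frequencies. We use the following form of the packing argument [11].

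**LEMMA 6.** *Let $T$ be a random data set in which all transactions after the first $n_0$ are empty. Let $E$ be an event of probability at least $1/4$ in the experiment that generates $T$. Suppose that every fixed set $S$ of $K$ itemsets satisfies $\Pr[E\text{ holds and }S\text{ is }\gamma\text{-valid for }T]\le e^{-\Phi}$. Then $\epsilon n_0\ge\Phi-\ln8$.*

PROOF. Let $T_0$ consist of $n$ empty transactions. Applying Definition 1 $n_0$ times gives
$$\tfrac18\le\Pr[E,\ \mathcal A(T)\text{ is valid for }T]\le e^{\epsilon n_0}\Pr[E,\ \mathcal A(T_0)\text{ is valid for }T]\le e^{\epsilon n_0-\Phi}.$$
The last step uses that $\mathcal A(T_0)$ is independent of $T$ and $E$. □

### 4.1 The cost of the universe

**LEMMA 7.** *If $K\le\sqrt m$, then $\epsilon n\gamma=\Omega(\min(K,t)\ln m)$.*

PROOF. Let $k=\min(K,t-\ell+1)$. Fix a set $C$ of $\ell-1$ items, and let $W$ be a uniformly random set of $k$ other items. Choose $j$ with $k<2^j\le2k$, and assign distinct nonzero linear forms on $\mathbb F_2^j$ to the items of $W$. Each point of $\mathbb F_2^j$ defines a transaction, consisting of $C$ and the items whose forms equal $1$ at that point.

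Let $n_0$ be the largest multiple of $2^j$ not exceeding $k\ln m/(4\epsilon)$. For large $m$ we have $n_0\ge k\ln m/(8\epsilon)$. Repeat the $2^j$ transactions equally often to obtain $n_0$ transactions, and pad with empty ones.

The $k$ itemsets $C\cup\{v\}$ with $v\in W$ have count $n_0/2$. All others have count at most $n_0/4$. Suppose that $\gamma n<n_0/4$. Then a valid set contains all $k$ of these itemsets, by soundness if $k=K$ and by completeness if $k<K$. A fixed $S$ contains them with probability at most
$$\left(\frac K{m-\ell+1}\right)^k\le m^{-k/3}.$$
Lemma 6 gives $\frac k4\ln m\ge\frac k3\ln m-\ln8$, which is false for large $m$. Hence $\gamma n\ge n_0/4$. □

### 4.2 The cost of many itemsets

For a finite set $A$ and $J\subseteq A$, write $\chi_J(y)=\prod_{i\in J}y_i$ and $\hat h(J)=\mathbb E[h\chi_J]$, with $y$ uniform on $\{\pm1\}^A$. We use one consequence of hypercontractivity: every function $P$ of degree at most $d$ on the cube satisfies $\|P\|_2\le e^d\|P\|_1$ [15, Theorem 9.22]. A standard duality argument then gives bounded functions with prescribed low-degree coefficients.

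**LEMMA 8.** *Let $\nu$ be a real vector indexed by the $d$-subsets of $A$, and let $\xi=(2e)^d\|\nu\|_2$. There is a function $h:\{\pm1\}^A\to[-\xi,\xi]$ with $\hat h(J)=0$ for $|J|<d$, with $\hat h(J)=\nu_J$ for $|J|=d$, and with $|\hat h(J)|\le2^{-|J|}\xi$ for all $J$.*

PROOF. On functions of degree at most $d$, the functional $P\mapsto2^d\sum_{|J|=d}\nu_J\hat P(J)$ is bounded in absolute value by $\xi\|P\|_1$. By the Hahn–Banach theorem it equals $P\mapsto\mathbb E[h_0P]$ for some $h_0$ with $\|h_0\|_\infty\le\xi$. Let $h(y)$ be the mean of $h_0$ after each coordinate of $y$ is flipped independently with probability $1/4$. Then $\|h\|_\infty\le\xi$ and $\hat h(J)=2^{-|J|}\hat h_0(J)$. □

**LEMMA 9.** *If $K>\sqrt t$, then $\epsilon n\gamma=\Omega\big(\sqrt{K\min(K,t)}\,\ln(t^\ell/K)\big)$.*

PROOF. *Parameters.* Take disjoint sets of items $A$ and $B$ with
$$|B|=w=\lfloor\min(t/2,K/4)\rfloor,\qquad|A|=t-w.$$
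All transactions will be subsets of $A\cup B$, so they have length at most $t$. Put
$$d=\ell-1,\quad Q=\binom{|A|}d,\quad D=\min\big(Q,\lfloor K/(4w)\rfloor\big),\quad K_0=wD,\quad R=t^\ell/K\ge4.$$
Then $Q=\Theta(t^{\ell-1})$, and
$$K_0\le K/4,\qquad K_0=\Omega(K),\qquad wQ/K=\Omega(\sqrt R).\tag{8}$$
For the second statement, either $D=\lfloor K/(4w)\rfloor\ge1$ and $K_0\ge K/8$, or else $w=\lfloor t/2\rfloor$ and $K_0=wQ=\Omega(t^\ell)$. For the third, $wQ/K$ is $\Omega(R)$ if $w=\lfloor t/2\rfloor$ and is $\Omega(t^{\ell-1})$ otherwise.

Let $\xi\in(0,1)$ be a small constant depending only on $\ell$, to be fixed below. Put $b=\xi/((2e)^d\sqrt D)$.

*Random functions.* Independently for each $j\in B$, choose a uniformly random vector indexed by the $d$-subsets of $A$, with exactly $D$ entries in $\{\pm b\}$ and the rest zero. Apply Lemma 8 to it. Compose the resulting function with a uniformly random permutation and uniformly random sign changes of the coordinates, and call the result $h_j$. The degree-$d$ coefficients of $h_j$ still form a uniformly random vector of the same kind.

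The sign changes give $\mathbb E[\hat h_j(J)\hat h_j(J')]=0$ for $J\ne J'$. Moreover $\mathbb E\,\hat h_j(J)^2\le\xi^2/Q$ for every $J$:

- For $|J|<d$ the coefficient is zero.
- For $d\le|J|\le|A|-d$, symmetry and Parseval's identity give the bound $\xi^2/\binom{|A|}{|J|}\le\xi^2/Q$.
- For $|J|>|A|-d$, Lemma 8 gives the bound $4^{-|J|}\xi^2\le2^{-|A|}\xi^2\le\xi^2/Q$.

Consequently, if $F$ is a random function independent of $h_j$ with $\|F\|_\infty\le\xi$, then
$$\mathbb E\langle F,h_j\rangle^2=\sum_J\mathbb E\hat F(J)^2\;\mathbb E\hat h_j(J)^2\le\xi^4/Q.\tag{9}$$

*The distribution of a transaction.* Given the functions $h_j$, choose $y_A\in\{\pm1\}^A$ uniformly. Given $y_A$, choose independent signs $y_j$ with means $h_j(y_A)$ for $j\in B$. The transaction is $u=\{i:y_i=1\}$. For an itemset $I\subseteq A\cup B$, define
$$\phi(I)=2^\ell\Pr_y[I\subseteq u]-1=\sum_{\emptyset\ne J\subseteq I}\mathbb E_y\,\chi_J(y).$$
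Terms with $J\subseteq A$ vanish. A term with $J\cap B=\{j\}$ equals $\hat h_j(J\cap A)$, which vanishes unless $J=I$.

Among itemsets with at most one item in $B$, therefore, exactly $K_0$ have $\phi=\pm b$ and the others have $\phi=0$. Call these $K_0$ itemsets *planted*. Given their positions, their signs are independent and uniform.

Now let $|I\cap B|\ge2$. Only terms with $|J\cap B|\ge2$ contribute to $\phi(I)$. For $j\in J\cap B$, such a term equals $\langle F,h_j\rangle$ with
$$F=\chi_{J\cap A}\prod_{j'\in(J\cap B)\setminus\{j\}}h_{j'}.$$
So (9) gives $\mathbb E\,\phi(I)^2\le4^\ell\xi^4/Q$. Call $I$ *stray* if $|\phi(I)|>b/4$. By Markov's inequality this has probability $O(\xi^2D/Q)$. At most $w\binom td=O(wQ)$ itemsets in $A\cup B$ meet $B$, so the expected number of strays is $O(\xi^2K)$. Fix $\xi$ so that it is at most $K/32$.

*The data set.* Put
$$\Phi=K_0\max\left(\ln2,\ \tfrac12\ln\frac{wQ}{2eK}\right).$$
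By (8), $\Phi\ge c_1K\ln R$ for a constant $c_1\in(0,1]$. Let $n_0=\lfloor c_1K\ln R/(2\epsilon)\rfloor$, which is at most $n$ by (7). Let $T$ consist of $n_0$ independent transactions from the distribution above, padded with empty ones. Write $\tilde\phi(I)=2^\ell c(I)/n_0-1$.

Let $E$ be the event that all of the following hold.

1. At least half of the planted itemsets have positive sign.
2. There are at most $K/4$ strays.
3. $|\tilde\phi(I)-\phi(I)|\le b/8$ for all itemsets $I\subseteq A\cup B$.

The first condition has probability at least $1/2$, and the second fails with probability at most $1/8$. Since $n_0b^2=\Omega(K/D)=\Omega(w)=\Omega(\sqrt t)$, Hoeffding's inequality bounds the failure probability of the third by $2t^\ell e^{-\Omega(\sqrt t)}\le1/8$. So $\Pr[E]\ge1/4$.

*Packing.* On $E$, all but at most $K/2$ of the $\binom t\ell\ge2K$ itemsets in $A\cup B$ have $|\tilde\phi|\le3b/8$. Itemsets not contained in $A\cup B$ have count zero. So the $K$-th largest value of $\tilde\phi$ lies in $[-3b/8,3b/8]$. Positive planted itemsets have $\tilde\phi\ge7b/8$, and negative ones have $\tilde\phi\le-7b/8$.

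Suppose that $\gamma n<2^{-\ell}n_0b/2$. On $E$, a valid set then contains every positive planted itemset and no negative one. Fix a set $S$ of $K$ itemsets. We bound in two ways the probability that $E$ holds and $S$ is valid.

First, given the planted positions, $S$ dictates all $K_0$ signs. The probability is thus at most $2^{-K_0}$.

Second, $S$ must contain at least $r=\lceil K_0/2\rceil$ planted itemsets. For each $j$, the planted positions form a uniform $D$-subset of $Q$ possibilities. Any $r$ given itemsets are therefore all planted with probability at most $(D/Q)^r$. The probability is thus at most
$$\binom Kr\left(\frac DQ\right)^r\le\left(\frac{2eK}{wQ}\right)^r.$$

The smaller of these two bounds is at most $e^{-\Phi}$. Lemma 6 now gives $\Phi/2\ge\epsilon n_0\ge\Phi-\ln8$, which is false for large $t$. Hence
$$\gamma n\ge2^{-\ell-1}n_0b=\Omega\left(\frac{K\ln R}{\epsilon\sqrt D}\right)=\Omega\left(\frac{\sqrt{Kw}\,\ln R}{\epsilon}\right).$$
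Since $w=\Omega(\min(K,t))$, the lemma follows. □

### 4.3 The optimal error

**THEOREM 3.** *Fix $\ell\ge2$ and $\rho\in(0,1/2]$. Let $t_0(\ell)\le t\le m$, and assume (7). Define*
$$\Gamma=\begin{cases}K\ln m&\text{if }K\le t,\\ t\ln m+\sqrt{Kt}\,\ln(t^\ell/K)&\text{if }K>t.\end{cases}$$
*There is an $\epsilon$-differentially private algorithm, running in expected polynomial time, that is $(\rho,\gamma,\gamma)$-useful with $\gamma\le C_{\ell,\rho}\,\Gamma/(\epsilon n)$. Conversely, every $\epsilon$-differentially private $(\rho,\gamma,\eta)$-useful algorithm, for any $\eta$, has $\gamma\ge c_\ell\,\Gamma/(\epsilon n)$. Here $C_{\ell,\rho}$ and $c_\ell$ are positive constants.*

PROOF. The upper bound follows from Theorems 1 and 2 when $K>t$. When $K\le t$ it follows from Theorems 1–3 of [2], which give $\epsilon$-differential privacy with $\gamma,\eta=O(K\ln(KU/\rho)/(\epsilon n))$.

For the lower bound, first let $K\le\sqrt m$. Lemma 7 gives the term $\min(K,t)\ln m$. If $K>t$, Lemma 9 gives the other term.

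Now let $K>\sqrt m$. Then Lemma 9 applies, and $\ln m\le2\ln K\le2\ell\ln t$. It suffices to show that the bound of Lemma 9 is $\Omega(\min(K,t)\ln t)$. For $K\le t$ this holds because $t^\ell/K\ge t$. For $K>t$ it holds because
$$\ln t\le\ln(t^\ell/K)+\ln(K/t)\le2\sqrt{K/t}\,\ln(t^\ell/K).\qquad\square$$

## 5. RELATED WORK

**Private itemset mining.** The problem and its utility criterion come from Bhaskar et al. [2]. PrivBasis [12] introduced the idea of first restricting attention to a small set of items. Zeng, Naughton and Cai [18] exploited short transactions to reduce sensitivity. We use both ideas, but rank an item by the itemsets through it, not by its own frequency. This is what yields a worst-case guarantee even when many itemsets are tied.

**Top-$K$ selection.** For unrelated candidates under pure privacy, a packing argument forces the error to grow linearly in $K$. Refinements such as the joint exponential mechanism [10] are subject to this limit. Under the weaker $(\epsilon,\delta)$-differential privacy, repeated selection has error of order $\sqrt{K\ln(1/\delta)}\,\ln U/(\epsilon n)$. Lower bounds in that model are due to Bafna and Ullman [1] and to Steinke and Ullman [17]. They concern records that may support an arbitrary set of candidates, so they do not give Lemma 9. Other algorithms reduce or remove the dependence on the universe size by allowing $\delta>0$ [3, 5, 6]. Lemma 7 shows that some dependence is necessary when $\delta=0$.

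**Query release under pure privacy.** One could estimate all $U$ frequencies and sort them. Let $N$ be the number of possible transactions. Nikolov [14] gave optimal mechanisms for root mean squared error; see also Chen, Sridharan and Steurer [4]. For large $n$ their error bound is of order $\sqrt{U\ln N}/(\epsilon n)$, which does not benefit from $K\ll U$.

Fitzsimons [8] achieved maximum error $O(\sqrt{\ln N\ln U/(\epsilon n)})$. Zou [19] obtained the square-root rate in polynomial time by input smoothing, and that work is technically the closest to ours. This rate decays only as $n^{-1/2}$, although it can beat our bound for $n$ below the range (7). Applying smoothing directly to repeated selection costs a factor $\sqrt{\ln N}\,\ln U$. Our halving scheme removes $m$ from that factor and reduces it to the optimal $\sqrt t\,\ln(t^\ell/K)$.

## 6. CONCLUSIONS

For each fixed itemset length $\ell\ge2$, we determined the optimal error of top-$K$ itemset mining under pure differential privacy, jointly in $K$, $t$, $m$, $\epsilon$ and $n$ over the range (7). The bound of Bhaskar et al. is optimal until $K$ reaches the transaction length. Beyond that point, the cost of a large universe stops growing with $K$.

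Several questions remain open. Theorem 2 also holds for $K>\frac12\binom t\ell$ and for small $n$, but we do not claim that it is optimal there. Nor do we claim optimality for the frequency error $\eta$. The constant in our lower bound deteriorates at least exponentially with $\ell$, so the optimal error for growing itemset length is not settled. Finally, we have not optimized the algorithm's constants or evaluated it experimentally.
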